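# A sharp threshold for approximating the density of states of the homogeneous Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of the homogeneous Ising model on a $k$-regular graph with $n$ nodes is determined by the numbers $Y(s,\ell)$ of $\ell$-node subsets that span $s$ edges. For each fixed $k\ge3$, we locate the threshold for approximating these numbers on all $k$-regular graphs, for subsets whose neighbor correlation is nonnegative. The threshold correlation is $\sinh(\lambda/k)/\sinh(\lambda-\lambda/k)$, where $\lambda$ is the logit of $\ell/n$. On compact sets strictly below it, a tilted normal formula has relative error $O(1/n)$, and the subsets can be approximately counted and sampled in randomized polynomial time. Strictly above it, the formula is wrong by an exponential factor on random regular graphs, and polynomial-time approximate counting is impossible unless $\mathrm{NP}=\mathrm{RP}$. The main ingredient is a sharp inequality between the mean number of active nodes and the mean spin interaction, valid on every regular graph of degree at least three for all nonnegative fields and interactions.

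## I. Introduction

Let $G$ be a simple $k$-regular graph with $n$ nodes, where $k\ge3$ is fixed throughout. For $x\in\{0,1\}^n$, write $\hat M=\sum_i x_i$ and $\hat S=\sum_{i\sim j}x_ix_j$. The homogeneous Ising model with field $\alpha$ and interaction $\beta\ge0$ has probability mass function

$$
\mathbb P(x)=Z(\alpha,\beta)^{-1}\exp\{\alpha\hat M-\beta(k\hat M-2\hat S)\}. \tag{1}
$$

Here $k\hat M-2\hat S$ counts the edges whose ends disagree. The mean number of active nodes is $M=\mathbb E\hat M$, and the mean spin interaction is $S=\mathbb E\hat S$. These means and $Z$ are all determined by the *density of states*

$$
Y(s,\ell)=\#\{x:\hat M=\ell,\ \hat S=s\}.
$$

Murua-Sazo and Maitra [1] obtained fast approximations to $Z$, $M$ and $S$ by replacing $Y(\cdot,\ell)$ with a normal curve. Their formulae are intended for arbitrary regular graphs and were assessed by simulation. The same numbers are the target of flat-histogram methods [2], and exact conditional tests require samples from the sets that they count [3]. This raises the question of which $Y(s,\ell)$ can be approximated on every regular graph, by a normal formula or by any efficient method.

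The sum $Z$ has a fully polynomial randomized approximation scheme (FPRAS) for all $\alpha$ and all $\beta\ge0$ [4], and (1) has a polynomial-time approximate sampler [5]. Less is known about the individual terms. Point probabilities near the mean have been estimated for Ramsey graphs [6] and dense random graphs [7]. Davies and Perkins [8] found the computational threshold for independent sets of a given size, which is the case $s=0$. Jain *et al.* [9] developed local limit theorems for such counting problems.

The closest work is by Carlson, Davies, Kolla and Perkins [10], who found the threshold for $\sum_sY(s,\ell)e^{2\beta s}$ with $\ell$ and $\beta$ given. Extending Krinsky [11], they showed that the regular tree has the largest magnetization at given parameters $\alpha,\beta\ge0$. When $s$ is also prescribed, there is no given $\beta$, and different graphs fit different parameters to the same $(\ell,s)$. We therefore need to compare graphs at equal *moments*.

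To describe the answer, put

$$
y=\frac{\ell}{n},\qquad z=\frac{k\ell-2s}{kn},\qquad \rho=1-\frac{z}{y(1-y)}. \tag{2}
$$

The values at the two ends of a uniformly chosen oriented edge have joint law $(y-z,\,z,\,z,\,1-y-z)$, and $\rho$ is their correlation. Define

$$
\rho_k(y)=\frac{\sinh(\lambda/k)}{\sinh(\lambda-\lambda/k)},\qquad \lambda=\log\frac{y}{1-y}, \tag{3}
$$

with $\rho_k(1/2)=1/(k-1)$, and let

$$
\mathcal A_k=\{0<y<1,\ 0\le\rho<\rho_k(y)\},\qquad 
\mathcal B_k=\{0<y<1,\ \rho_k(y)<\rho<1\}.
$$

We say that $(\ell,s)$ or $(y,z)$ lies in one of these sets if the corresponding $(y,\rho)$ does.

Section II proves the moment inequality. It then shows that a tilted normal formula is accurate, and that an FPRAS exists, on compact subsets of $\mathcal A_k$. Section III shows that the formula fails in $\mathcal B_k$, and that no FPRAS exists on any nonempty open subset of $\mathcal B_k$ unless $\mathrm{NP}=\mathrm{RP}$. Section IV gives two statistical consequences, and Section V discusses limitations. Two calculations are in the supplement, whose sections carry the prefix "S".

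## II. Approximations on large regular graphs

### A. A sharp relation between the two moments

Define

$$
a_k(y,z)=\frac k2\log\frac{y-z}{1-y-z}-(k-1)\log\frac{y}{1-y}.
$$

This is the field that the Bethe approximation fits to the edge law $(y-z,z,z,1-y-z)$.

**Theorem 1.** *Let $G$ be $k$-regular, let $\alpha,\beta\ge0$, and put $y=M/n$ and $z=(kM-2S)/(kn)$. Then*

$$
a_k(y,z)\le\alpha. \tag{4}
$$

The inequality does not involve $\beta$. For $\alpha>0$, equality holds in the limit along graphs of growing girth, whose moments converge to those of the tree [12]. If all oriented edges of $G$ are equivalent under its symmetries, (4) follows from the bound of [10], [11] and the FKG inequality. In general the edge marginals differ, and the difficulty is to control their average.

Equality is immediate if $\alpha=0$ or $\beta=0$, so assume that both are positive. We use spins $\sigma_i=2x_i-1$, and the Griffiths and FKG inequalities [13]. Set

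$$
h=\alpha/2,\quad J=\beta/2,\quad T=\tanh J,\quad d=k-1,\quad \varphi(w)=\operatorname{artanh}(T\tanh w).
$$

Let $c$ be the positive solution of $c=h+d\varphi(c)$, and let $u=\varphi(c)$. Then $c=h+du$ and $T=\tanh u/\tanh c$.

#### 1) Local fields

Call $H_i=\operatorname{artanh}\mathbb E\sigma_i$ the local field of node $i$. For $j\sim i$, let $H_{i\setminus j}$ be the local field of $i$ after the edge $ij$ is deleted. Let $H_{j\to i}$ be the local field of $j$ after the node $i$ is deleted. Put

$$
\zeta_{ij}=H_i-H_{i\setminus j},\qquad \xi_{ij}=\varphi(H_{j\to i}).
$$

These are the increments of $H_i$ when $ij$ is the last, respectively the first, edge added at $i$.

**Proposition 2.** *For every $i$ and $j\sim i$,*

$$
0\le\zeta_{ij}\le\xi_{ij}\le u,\qquad H_i-\zeta_{ij}\le c,\qquad
\sum_{j\sim i}\zeta_{ij}\le H_i-h\le\sum_{j\sim i}\xi_{ij}. \tag{5}
$$

*Proof.* The argument applies to any graph of maximum degree at most $k$. Give the edges at $i$ separate couplings $J_j\ge0$. Then $H_i=h+\frac12\log(Z^+/Z^-)$, where $Z^\pm$ is the partition function on $G-i$ with field $h\pm J_j$ at each neighbor $j$. Hence

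$$
\frac{\partial^2H_i}{\partial J_j\,\partial J_l}
=\tfrac12\{\operatorname{Cov}^+(\sigma_j,\sigma_l)-\operatorname{Cov}^-(\sigma_j,\sigma_l)\}.
$$

We show that this is nonpositive by the four-replica argument of Ellis and Monroe [14].

Take $\sigma^1,\sigma^2$ from the plus model and $\sigma^3,\sigma^4$ from the minus model, all independent. At each node make the orthogonal change of variables

$$
\begin{aligned}
A&=(\sigma^1+\sigma^2+\sigma^3+\sigma^4)/2,& B&=(\sigma^1+\sigma^2-\sigma^3-\sigma^4)/2,\\
C&=(\sigma^1-\sigma^2+\sigma^3-\sigma^4)/2,& D&=(-\sigma^1+\sigma^2+\sigma^3-\sigma^4)/2.
\end{aligned}
$$

The sixteen values of $(A,B,C,D)$ are the eight vectors with a single nonzero entry $\pm2$, and the eight sign vectors with product one. Every monomial has a nonnegative sum over these values. The joint exponent of the four models is a polynomial in the new variables with nonnegative coefficients. Expanding the exponential shows that every monomial has nonnegative expectation. Since $\sigma^1-\sigma^2=C-D$ and $\sigma^3-\sigma^4=C+D$,

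$$
\operatorname{Cov}^-(\sigma_j,\sigma_l)-\operatorname{Cov}^+(\sigma_j,\sigma_l)=\mathbb E(C_jD_l+D_jC_l)\ge0.
$$

Thus $H_i$ is a submodular function of the set of edges retained at $i$. It is nondecreasing by Griffiths' inequality. Its value is $h$ with no edges and $h+\xi_{ij}$ with the edge $ij$ alone. This gives $0\le\zeta_{ij}\le\xi_{ij}$ and the two bounds on $H_i-h$.

The upper bound, with induction on the number of nodes, shows that a node of degree at most $d$ has local field at most $h+d\varphi(c)=c$. Applying this to $H_{j\to i}$ and $H_{i\setminus j}$ completes the proof. ∎

In particular $h\le H_i\le h+ku=c+u$, which recovers the magnetization bound of [10], [11]. We shall also need the lower bound on $H_i-h$ in (5).

#### 2) Two averaged bounds

Put $H=\operatorname{artanh}(2y-1)$, $\Delta=c+u-H$ and $Q=2z\cosh H$.

**Proposition 3.** *We have*

$$
Q\le\frac{\sinh(c-u)}{2\sinh c\,\cosh(H-u)} \tag{6}
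$$

*and*

$$
Q\le\frac{\sinh(c-u)}{\sinh2c}\left\{\cosh\Delta+\frac{d\coth c-\coth u}{k}\sinh\Delta\right\}. \tag{7}
$$

*Proof.* Let $p_i^\pm=\mathbb P(\sigma_i=\pm1)=e^{\pm H_i}/(2\cosh H_i)$. Their averages over $i$ are $e^{\pm H}/(2\cosh H)$. Let $q_{ij}^\pm=\mathbb P(\sigma_j=\mp1\mid\sigma_i=\pm1)$. Over oriented edges, both $p_i^+q_{ij}^+$ and $p_i^-q_{ij}^-$ average to $z$.

Fix an oriented edge and drop its subscripts. Let $\mu^\pm$ be the mean of $\sigma_j$ given $\sigma_i=\pm1$ when the edge is deleted. By FKG, $\mu^-\le\tanh H_{j\to i}\le\mu^+$. Restoring the edge multiplies the weights by $1+T\sigma_i\sigma_j$. With $b=(1-T)/(1+T)$ and $K=(1-T^2)/(4T)$, this gives

$$
e^{2\zeta}=\frac{1+T\mu^+}{1-T\mu^-},\qquad q^\pm=K\left\{\frac{2}{1\pm T\mu^\pm}-1-b\right\}.
$$

Consequently $q^+\le K(e^{-2\xi}-b)$, and

$$
q^\pm=K\{\eta(1+e^{\mp2\zeta})-1-b\},\qquad \eta=\frac{2}{2+T(\mu^+-\mu^-)}\le1. \tag{8}
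$$

*Proof of (6).* By (8) and convexity of the exponential on $[0,u]$,

$$
q^-\le K\{1-b+(e^{2u}-1)\zeta/u\},\qquad q^+\le K\{1-b-(1-e^{-2u})\xi/u\}.
$$

Average these over oriented edges with weights proportional to $p_i^-$ and $p_i^+$, respectively. Under the first weighting $e^{2H_i}$ has mean $e^{2H}$, so $H_i$ has mean at most $H$. Under the second, $e^{-2H_i}$ has mean $e^{-2H}$, so $H_i$ has mean at least $H$. Using (5) and writing $t=(H-h)/(ku)$, we obtain

$$
Qe^{H}\le K\{1-b+(e^{2u}-1)t\},\qquad Qe^{-H}\le K\{1-b-(1-e^{-2u})t\}.
$$

Multiply these by $e^{-u}$ and $e^u$ and add. The terms in $t$ cancel, leaving

$$
2Q\cosh(H-u)\le(1-T)\cosh u=\frac{\sinh(c-u)}{\sinh c}.
$$

*Proof of (7).* Substitute (8) in $e^{c-H_i}q^--e^{H_i-c}q^+$. The coefficient of $\eta$ is $4K\cosh\zeta\,\sinh(c-H_i+\zeta)$, which is nonnegative by (5). We may therefore replace $\eta$ by one. With $\Delta_i=c+u-H_i$ and $\epsilon_j=u-\zeta_{ij}$, the result is

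$$
e^{c-H_i}q_{ij}^--e^{H_i-c}q_{ij}^+\le2K\{\sinh(\Delta_i+u-2\epsilon_j)-b\sinh(\Delta_i-u)\}. \tag{9}
$$

By (5), $0\le\epsilon_j\le\min(u,\Delta_i)$ and $\sum_j\epsilon_j\ge\Delta_i$. We claim that

$$
\sum_{j\sim i}\{\sinh(\Delta_i+u)-\sinh(\Delta_i+u-2\epsilon_j)\}\ge2\cosh u\,\sinh\Delta_i. \tag{10}
$$

This is trivial if $\Delta_i=0$. Otherwise, the $j$th term is $2\epsilon_jF(\epsilon_j)$, where

$$
F(\epsilon)=\cosh(\Delta_i+u-\epsilon)\,\frac{\sinh\epsilon}{\epsilon}.
$$

Since $\coth\epsilon-1/\epsilon\le\tanh\epsilon$, the function $F$ is nonincreasing on $[0,\min(u,\Delta_i)]$. Its value at the right endpoint is at least $\cosh u\,\sinh\Delta_i/\Delta_i$. This is an equality if $\Delta_i\le u$, and otherwise holds because $\tanh w/w$ is decreasing. Summing over $j$ proves (10).

By (10), the average over $j$ of the right side of (9) is at most

$$
2K\{(1+b)\sinh u\,\cosh\Delta_i+(1-b-2/k)\cosh u\,\sinh\Delta_i\}.
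$$

After division by $2\cosh H_i$, this expression is linear in $(p_i^+,p_i^-)$, so averaging over $i$ simply replaces $H_i$ by $H$. The left side of (9), divided in the same way, averages to $2z\sinh c$. Now (7) follows from

$$
K(1+b)\sinh u=\frac{\sinh(c-u)}{2\cosh c},\qquad
\frac{1-b-2/k}{1+b}\coth u=\frac{d\coth c-\coth u}{k}.
$$

∎

*Proof of Theorem 1.* Put $v=(H-h)/k$, so that $0\le v\le u$ and $\Delta=k(u-v)$. Inequality (4) says that $(e^H-Q)/(e^{-H}-Q)\le e^{4(h+dv)}$. Equivalently,

$$
Q\le g_h(v),\qquad\text{where } g_h(v)=\frac{\sinh\{h+(d-1)v\}}{\sinh(2h+2dv)}. \tag{11}
$$

Section S1 shows that (6) implies (11) when $v\le u/2$, and that (7) implies (11) when $v\ge u/2$. ∎

### B. The density of states

#### 1) The tilted normal formula

Let $(\ell,s)$ satisfy $0<y<1$ and $0\le\rho<1$. We first check that there is a unique $(\alpha,\beta)$ with $M=\ell$ and $S=s$, and that it has $\beta\ge0$.

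By symmetry assume $y\ge1/2$. For each $\beta\ge0$, the equation $M=\ell$ has a unique solution $\alpha(\beta)$. It is continuous in $\beta$, and lies in $[0,\lambda]$ by Griffiths' inequality. Along this curve, $(kM-2S)/(kn)$ starts at $y(1-y)$. It is at most $(1-T)/4$, since $\mathbb E\sigma_i\sigma_j\ge T$ on each edge. It therefore attains the value $z$, at parameters satisfying

$$
|\alpha|\le|\lambda|,\qquad 0\le\tanh(\beta/2)\le1-4z. \tag{12}
$$

Uniqueness follows from strict convexity of $\log Z$.

We call these the *fitted parameters*. Let $\Sigma$ be the covariance matrix of $(\hat M,\hat S)$ at the fitted parameters. The tilted normal, or saddlepoint [15], approximation to $Y(s,\ell)$ is

$$
\tilde Y(s,\ell)=\frac{Z(\alpha,\beta)\exp\{-\alpha\ell+\beta(k\ell-2s)\}}{2\pi\sqrt{\det\Sigma}}. \tag{13}
$$

Let

$$
\mathcal U=\{(\alpha,\beta):\beta\ge0,\text{ and either }\alpha\ne0\text{ or }d\tanh(\beta/2)<1\}.
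$$

The next proposition follows the usual route to local limit theorems for spin systems [9], [16].

**Proposition 4.** *If the fitted parameters lie in a fixed compact subset of $\mathcal U$, then the eigenvalues of $\Sigma$ are of order $n$ and $Y=\{1+O(1/n)\}\tilde Y$, uniformly over $k$-regular graphs.*

*Proof.* By Section S2, $Z$ has no zeros in a complex neighborhood of the compact set that does not depend on $G$. There $\log|Z|\le Cn$, while $\log Z\ge0$ at real parameters. The Borel–Carathéodory and Cauchy inequalities show that all derivatives of $\log Z$ of a fixed order are $O(n)$ in a smaller neighborhood.

Choose an induced matching with at least $n/(4k)$ edges, and condition on all spins outside it. The matching edges are then independent. Each contributes to $(\hat M,\hat S)$ one of

$$
(0,0),\quad(1,a),\quad(1,a'),\quad(2,a+a'+1),\qquad 0\le a,a'<k,
$$

with probabilities bounded away from zero. The differences of these values include $(1,a)$ and $(1,a+1)$, which form a basis of $\mathbb Z^2$. Hence the characteristic function $\psi$ of $(\hat M-\ell,\hat S-s)$ satisfies $|\psi(\omega)|\le e^{-\delta n|\omega|^2}$ on $[-\pi,\pi]^2$, for a fixed $\delta>0$. Letting $\omega\to0$ gives the lower bound on $\Sigma$.

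For $|\omega|\le n^{-2/5}$, Taylor's theorem gives

$$
\psi(\omega)=e^{-\omega^{\mathsf T}\Sigma\omega/2}\{1+P_3(\omega)+O(n|\omega|^4+n^2|\omega|^6)\},
$$

where $P_3$ is a homogeneous cubic. The cubic term integrates to zero, and the remaining frequencies contribute a negligible amount. Fourier inversion yields

$$
\mathbb P(\hat M=\ell,\hat S=s)=\frac{1+O(1/n)}{2\pi\sqrt{\det\Sigma}},
$$

which is the claim. ∎

#### 2) The region of validity

**Theorem 5.** *Fix $k\ge3$ and a compact set $\mathcal K\subset\mathcal A_k$. Uniformly over $k$-regular graphs and integer pairs $(\ell,s)$ in $\mathcal K$,*

$$
Y(s,\ell)=\{1+O(1/n)\}\,\tilde Y(s,\ell).
$$

*On these inputs $Y(s,\ell)$ has an FPRAS. For large $n$, the uniform law on $\{\hat M=\ell,\hat S=s\}$ can be sampled within total variation distance $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.*

*Proof.* Assume $y\ge1/2$. For $y>1/2$, the function $a_k(y,z)$ is strictly increasing in $z$. By the calculation leading to (11), with $h=0$ and $v=\lambda/(2k)$, it vanishes at

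$$
z_k(y)=\frac{g_0(v)}{2\cosh kv}=y(1-y)\{1-\rho_k(y)\}. \tag{14}
$$

Thus $a_k>0$ on the part of $\mathcal A_k$ with $y>1/2$. On the part with $y=1/2$, we have $1-4z=\rho<1/d$.

By compactness, there is $\delta>0$ such that every point of $\mathcal K$ with $y\ge1/2$ satisfies $a_k(y,z)\ge\delta$ or $1-4z\le1/d-\delta$. In the first case, Theorem 1 gives $\alpha\ge\delta$. In the second, (12) gives $T\le1/d-\delta$. The fitted parameters are also bounded, by (12). They therefore lie in a compact subset of $\mathcal U$ that does not depend on $G$, and Proposition 4 applies.

For the algorithms, cover the bounded parameter range by a grid of mesh $O(1/n)$. At a grid point nearest the fitted parameters, the event $\{\hat M=\ell,\hat S=s\}$ has probability at least a constant times $1/n$. Use [5] to draw $O(n\varepsilon^{-2}\log n)$ samples at each grid point, and select the point where the event is most frequent.

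By Chernoff's inequality, with high probability the event has probability $\Omega(1/n)$ at the selected point, and its frequency estimates that probability with relative error $O(\varepsilon)$. Estimating $Z$ by [4] then gives $Y$ through (1). Rejection sampling at the same point gives the sampler. Small graphs are handled by enumeration. ∎

## III. Performance beyond the threshold

### A. Assessment of the formula

Write $\operatorname{Ent}$ for Shannon entropy, and define

$$
\mathcal E(y,z)=\tfrac k2\operatorname{Ent}(y-z,z,z,1-y-z)-d\operatorname{Ent}(y,1-y).
$$

We use two known bounds. First, for a uniformly random $k$-regular graph, with probability tending to one,

$$
Y(s,\ell)\le n^Ce^{n\mathcal E(y,z)}\quad\text{for all }(\ell,s). \tag{15}
$$

This is the first moment bound in the configuration model [17], obtained from Stirling's formula and Markov's inequality. Second, Ruozzi [18] proved that the Bethe approximation is a lower bound on ferromagnetic Ising partition functions. On every $k$-regular graph, for all $\alpha$ and all $\beta\ge0$, this gives

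$$
n^{-1}\log Z(\alpha,\beta)\ge\max_{y',z'}\{\mathcal E(y',z')+\alpha y'-\beta kz'\}. \tag{16}
$$

The following is the familiar description of phase coexistence on the tree, in our coordinates.

**Proposition 6.** *Let $(y,z)\in\mathcal B_k$. There are $y_*>1/2$ and $\beta_*>0$, with $1-y_*<y<y_*$, such that $\mathcal E(y',z')-\beta_*kz'$ has exactly two maximizers, $(y_*,z)$ and $(1-y_*,z)$. Both are nondegenerate. Their edge laws are*

$$
\nu_\pm(\sigma,\sigma')\propto\exp\{J\sigma\sigma'\pm c(\sigma+\sigma')\},
$$

*where $J=\beta_*/2$, $c=d\varphi(c)>0$ and $d\varphi'(c)<1$.*

*Proof.* The function $z_k$ in (14) is symmetric about $1/2$ and decreases strictly to zero on $[1/2,1)$, because $g_0$ is decreasing (Section S1). Since $0<z<z_k(y)$, there is $y_*>\max(y,1-y)$ with $z_k(y_*)=z$. Put $v=\operatorname{artanh}(2y_*-1)/k$, $c=dv$ and $T=\tanh v/\tanh dv$. Then $c=d\varphi(c)$.

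For fixed $y'$, the objective is strictly concave in $z'$. Its maximizing edge law is proportional to $\exp\{J\sigma\sigma'+w(\sigma+\sigma')\}$, where $w+\varphi(w)=\operatorname{artanh}(2y'-1)$. The derivative of the maximized objective with respect to $y'$ is

$$
-a_k(y',z')=2\{d\varphi(w)-w\}.
$$

The function $\varphi$ is odd, and strictly concave on $(0,\infty)$. So this derivative is positive for $0<w<c$, negative for $w>c$, and has a simple zero at $c$. At $w=c$ we have $y'=y_*$ and $a_k=0$, hence $z'=z$. ∎

**Theorem 7.** *For each compact $\mathcal K\subset\mathcal B_k$ there is $\delta>0$ such that, with probability tending to one, a uniformly random $k$-regular graph satisfies $Y(s,\ell)\le e^{-\delta n}\tilde Y(s,\ell)$ for all $(\ell,s)$ in $\mathcal K$.*

*Proof.* Apply (16) at the fitted parameters with $z'=z$, choosing $y'\in\{y_*,1-y_*\}$ so that $\alpha(y'-y)\ge0$. Since $\det\Sigma=O(n^4)$, this gives $\tilde Y\ge n^{-C}e^{n\mathcal E(y_*,z)}$. By Proposition 6 and compactness, $\mathcal E(y_*,z)-\mathcal E(y,z)$ has a positive lower bound on $\mathcal K$. Now use (15). ∎

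### B. Assessment of arbitrary algorithms

**Theorem 8.** *Fix $k\ge3$ and a nonempty open set $\mathcal O\subset\mathcal B_k$. There is $\delta>0$ such that, unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm approximates $Y(s,\ell)$ within a factor $\exp(n^\delta)$ for all $k$-regular graphs and all $(\ell,s)$ in $\mathcal O$.*

As in [10], which builds on Sly [19], we encode a balanced cut in the phases of many copies of a random graph. Here the copies are joined by edge switches, which preserve regularity.

*Proof.* Choose $(y,z)\in\mathcal O$ such that $y=\gamma y_*+(1-\gamma)(1-y_*)$ with $\gamma\in(0,1)$ rational. We may also take $e^{-2v}$ rational in the proof of Proposition 6, so that $y_*$, $z$ and $e^{-\beta_*}$ are rational. All Ising measures below have parameters $(0,\beta_*)$.

Given a graph $\Gamma$ with $r$ nodes, it is NP-hard to find the least number $\mathrm{opt}$ of edges leaving a set of $\lfloor\gamma r\rfloor$ nodes ([20]; see [10, Theorem 8]). We may assume that $r$ is large. Let $N=2r^B$, where the integer $B$ is fixed below.

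*Step 1: the construction.* Let $G_0$ be a uniformly random $k$-regular graph on $N$ nodes, with partition function $Z_0$. Put $R=\lfloor\log N/(20\log k)\rfloor$. With probability tending to one, $G_0$ satisfies (15), and all but $O(N^{1/2})$ of its edges have a tree as their neighborhood of radius $R+1$. The second property follows from the expected numbers of short cycles [17]. Fix such a $G_0$.

Say that a configuration on $G_0$ has *phase* $+$ or $-$ if its coordinates (2) are within $N^{-1/4}$ of $(y_*,z)$ or $(1-y_*,z)$, respectively. By (15), (16) and Proposition 6, the probability of having no phase is $e^{-\Omega(\sqrt N)}$. The two phases are equally likely.

Since $d\varphi'(c)<1$, the tree recursion converges geometrically. Hence, for some $\theta\in(0,1/4]$, the law of the central edge of a depth-$R$ tree with plus boundary is within $O(N^{-\theta})$ of $\nu_+$. Fix $B\ge8/\theta$.

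Take one copy of $G_0$ for each node of $\Gamma$. For each edge of $\Gamma$, perform $r^2$ switches. In a switch, choose independent uniform oriented edges $(i,j)$ and $(i',j')$ of the two original copies, and replace them by $ij'$ and $i'j$. There are at most $r^4\le N^{\theta/2}$ switches. With probability tending to one, the chosen edges are pairwise disjoint, so the result is a simple $k$-regular graph $G$ on $n=rN$ nodes.

A switch multiplies the weight of a configuration by

$$
\Phi=\exp\{J(\sigma_i\sigma_{j'}+\sigma_{i'}\sigma_j-\sigma_i\sigma_j-\sigma_{i'}\sigma_{j'})\}.
$$

Let $P$ be the product of the Ising measures on the copies. For $\chi\in\{+,-\}^r$, let $E_\chi$ be the event that the copies have phases $\chi$. Then $P(E_\chi)=\{1+o(1)\}2^{-r}$. Put

$$
W_\chi=\mathbb E_P\Bigl[\prod\Phi\Bigm|E_\chi\Bigr],
$$

the product being over all switches.

*Step 2: an upper bound for all $\chi$.* Suppose that the two edges of a switch carry independent spin pairs with laws $\nu_\pm$. Then $\Phi$ has mean one if the signs agree. If they differ, it has mean

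$$
\kappa=\left(\frac{1-T\tanh^2c}{1+T\tanh^2c}\right)^2<1.
$$

For a fixed configuration in $E_\chi$, the factors $\Phi$ are independent over the choice of edges, and have these means up to $O(N^{-1/4})$. Thus $W_\chi$ has expectation $\{1+o(1)\}\kappa^{r^2\operatorname{cut}(\chi)}$. By Markov's inequality and a union bound, with probability tending to one,

$$
W_\chi\le4^r\kappa^{r^2\operatorname{cut}(\chi)}\quad\text{for every }\chi. \tag{17}
$$

*Step 3: a lower bound for one $\chi$.* Fix an optimal $\chi$, and reveal the switches in order. Let $P_a$ be $P$ reweighted by the factors preceding switch $a$. The reweighting changes probabilities by a factor $e^{O(r^4)}$. Under $P_a$, the event that some copy has no phase therefore has probability at most $e^{-\Omega(\sqrt N)}P_a(E_\chi)$.

Let $\tau_a$ be the total variation distance between the law of the four spins of switch $a$ under $P_a(\cdot\mid E_\chi)$ and the corresponding product of laws $\nu_\pm$. We bound $\tau_a$ by combining stochastic domination with an estimate of the mean, an idea from [21].

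With probability $1-O(N^{-1/4})$, both new edges have neighborhoods of radius $R+1$ that are trees and avoid the earlier switches. Suppose that this holds. Replace $E_\chi$ by the event that, in each copy, the majority of the spins outside the two balls of radius $R$ agrees with $\chi$. These events differ only when some copy has no phase, so the conditional law changes by $e^{-\Omega(\sqrt N)}$.

Given the outside spins, the two balls are now independent tree models. Multiply each spin by the phase of its copy. By FKG, the four spins are stochastically dominated by their law under plus boundaries. Monotone coupling gives

$$
\tau_a\le\sum_{l\in\{i,j,i',j'\}}\{y_*-P_a(\sigma_l\text{ agrees with its phase}\mid E_\chi)\}+O(N^{-\theta}).
$$

Each of the four nodes is uniform in its copy and independent of the earlier switches. By the definition of phase, the sum has expectation $O(N^{-1/4})$. It is also bounded, so the exceptional choices of edges contribute $O(N^{-1/4})$. Hence $\mathbb E\tau_a=O(N^{-\theta})$.

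Now $W_\chi=\prod_a\mathbb E_{P_a}[\Phi_a\mid E_\chi]$, and each $\Phi_a$ is bounded above and away from zero. Since $\mathbb E\sum_a\tau_a=o(1)$, with probability tending to one,

$$
\log W_\chi=r^2\,\mathrm{opt}\,\log\kappa+O\Bigl(\sum_a\tau_a\Bigr)=r^2\,\mathrm{opt}\,\log\kappa+o(1). \tag{18}
$$

*Step 4: recovering the cut.* Put

$$
y_r=r^{-1}\{\lfloor\gamma r\rfloor y_*+(r-\lfloor\gamma r\rfloor)(1-y_*)\}.
$$

Let $V$ be the sum of $Y(s,\ell)e^{-\beta_*(k\ell-2s)}$, for the graph $G$, over the pairs whose coordinates are within $2N^{-1/4}$ of $(y_r,z)$. There are polynomially many such pairs, and they all lie in $\mathcal O$ for large $r$.

The switches alter the number of disagreeing edges by $O(r^4)$, and $N^{-1/4}=o(1/r)$. A configuration in $E_\chi$ therefore contributes to $V$ exactly when $\chi$ has $\lfloor\gamma r\rfloor$ plus signs. Configurations in which some copy has no phase contribute at most $Z_0^re^{-\Omega(\sqrt N)}$. By (17) and (18),

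$$
\log V-r\log Z_0=r^2\,\mathrm{opt}\,\log\kappa+O(r).
$$

We can estimate $Z_0$ within a factor of two by [4]. Estimates of the $Y(s,\ell)$ within a factor $e^r$ would then determine $\mathrm{opt}$ by rounding. Taking $\delta<1/(B+1)$, the assumed algorithm gives $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎

## IV. Applications

### A. Exact conditional tests

Under (1), the configuration given $(\hat M,\hat S)$ is uniform, whatever the parameters. Samples from this law calibrate any test statistic without fitting the model [3]. One example is the difference between horizontal and vertical agreements, which addresses the question of anisotropy studied in [1].

Theorem 5 supplies such samples in polynomial time on every $k$-regular graph, provided the observed $(y,\rho)$ stays in a compact subset of $\mathcal A_k$. This condition involves only the two observed statistics. For a balanced configuration, membership of $\mathcal A_k$ reads $0\le\rho<1/(k-1)$. On a particular graph the same sampler works more widely, namely whenever the fitted parameters stay in a compact subset of $\mathcal U$.

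### B. A closed-form bound for the field

Let $\hat\alpha$ be $a_k$ evaluated at the observed $(y,z)$. Given the sufficient statistics, its cost does not depend on the size of the graph. For fixed $\alpha>0$ and $\beta\ge0$,

$$
\hat\alpha\le\alpha+O_P(n^{-1/2}),
$$

uniformly over $k$-regular graphs.

To see this, note that the four mean edge probabilities are bounded away from zero, so $a_k$ is Lipschitz near them. The statistics have variance $O(n)$ by the proof of Proposition 4, and Theorem 1 applies to their means. Thus the Bethe moment estimate can have asymptotic bias only towards smaller fields.

## V. Discussion

For fixed degree and nonnegative neighbor correlation, the curve (3) is the threshold for both the tilted normal formula and, assuming $\mathrm{NP}\ne\mathrm{RP}$, efficient approximation of the density of states. It is the coexistence curve of the regular tree, written in terms of the sufficient statistics. Theorem 1 shows that no other regular graph reaches coexistence at a smaller correlation.

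The threshold concerns the worst case over regular graphs, and a given lattice may be tractable beyond it. Formula (13) contains $Z$ and $\Sigma$, so unlike the formulae in [1] it depends on more than $n$ and $k$. Our asymptotic results do not cover the curve itself, negative $\rho$, or degrees that grow with $n$. The anisotropic model, with one edge count for each direction, would need an analogue of Theorem 1 for several couplings.

## Supplementary Materials

### S1. Supplement to Section II-A

We deduce (11) from (6) and (7). For $t>0$, set

$$
f_h(t)=\frac{\sinh\{h+(d-1)t\}}{\sinh(h+dt)},
$$

$$
D_h(t)=-(\log f_h)'(t)=d\coth(h+dt)-(d-1)\coth\{h+(d-1)t\}.
$$

Then $f_h(t)$ increases with $h$, and $g_h(t)=f_h(t)/\{2\cosh(h+dt)\}$.

*The case $v\le u/2$.* Write $a=(d-1)t$. Since $d\sinh t\le\sinh dt\le e^{-h}\sinh(h+dt)$,

$$
\begin{aligned}
D_h(t)&=\coth(h+a)-\frac{d\sinh t}{\sinh(h+a)\sinh(h+dt)}
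\ge\coth(h+a)-\frac{e^{-h}}{\sinh(h+a)}\\
&\ge\coth(h+a)-\frac{\cosh(a/2)}{\sinh(h+a)\cosh(h+a/2)}=\tanh(h+a/2).
\end{aligned}
$$

For $t\ge2v$ we have $H-t\le h+a/2$. Hence $f_h(t)/\cosh(H-t)$ is nonincreasing for $t\ge2v$, and (6) gives

$$
Q\le\frac{f_h(u)}{2\cosh(H-u)}\le\frac{f_h(2v)}{2\cosh(H-2v)}\le\frac{f_{2h}(2v)}{2\cosh(H-2v)}=g_h(v).
$$

The last equality uses $H-2v=h+(d-1)v$.

*The case $u/2\le v\le u$.* The function $p(w)=w\coth w$ is convex on $(0,\infty)$ and satisfies $0\le p'(w)\le\tanh w$. Since $c\ge du$ and $\tanh$ is concave on $(0,\infty)$,

$$
d\coth c-\coth u\le\frac{p(du)-p(u)}{u}\le(d-1)\tanh\frac{ku}{2}\le k\tanh a_0,
$$

where $a_0=(d-1)u/2$. Thus (7) gives

$$
\frac{Q}{g_h(u)}\le\frac{\cosh\{k(u-v)+a_0\}}{\cosh a_0}. \tag{S1}
$$

Next, $D_0(t)$ is the average of $p'$ over $[(d-1)t,dt]$. It is therefore increasing in $t$, with values in $[0,1]$.

The derivative of $D_h(t)$ with respect to $h$ has the sign of $d-1-df_h(t)^2$. It changes sign at most once, from positive to negative. Since $D_h(t)\to1$ as $h\to\infty$, we get $D_h(t)\ge D_0(t)$ for all $h\ge0$. Consequently,

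$$
\log\frac{g_h(v)}{g_h(u)}\ge\int_v^u\{D_0(t)+d\tanh(dt)\}\,\mathrm dt=\log\frac{g_0(v)}{g_0(u)}. \tag{S2}
$$

The integrand is positive and increasing. So $g_0$ is decreasing, and the right side of (S2) is concave in $v$.

The logarithm of the right side of (S1) is convex in $v$. These two functions both equal zero at $v=u$, and both equal $\log(\cosh du/\cosh a_0)$ at $v=u/2$. The concave function dominates on $[u/2,u]$, which proves (11). ∎

### S2. Supplement to Section II-B

We show that each point of $\mathcal U$ has a complex neighborhood on which $Z\ne0$ for all graphs of maximum degree at most $k$. Both arguments are standard, and are included because $\alpha$ and $\beta$ must vary together.

*The case $\alpha\ne0$.* By symmetry let $\alpha<0$. For a graph $F$ on the nodes of $G$, define

$$
P_{F,t}(w)=\sum_Ue^{-t\operatorname{cut}_F(U)}\prod_{i\in U}w_i,
$$

the sum being over node subsets. By the Lee–Yang theorem [22], $P_{G,\beta}$ has no zeros in the open unit polydisc.

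Choose $\varrho<1$ with $\varrho^{k+1}>e^\alpha$, and split $G$ into $k+1$ matchings. For a matching $F$, the polynomial $P_{F,t}$ is a product of factors $1+w_i$ and $1+e^{-t}(w_i+w_j)+w_iw_j$. It has no zeros in the polydisc of radius $\varrho$ when $|t|$ is small enough in terms of $\varrho$.

By Asano contraction [23], if two multiaffine polynomials have no zeros in open polydiscs of radii $\varrho_1$ and $\varrho_2$, their coefficientwise product has none in the open polydisc of radius $\varrho_1\varrho_2$. Hence $P_{G,\beta+t}$ has no zeros in the open polydisc of radius $\varrho^{k+1}$. This proves the claim for $\alpha\ne0$.

*The case $dT<1$.* We use the contraction method of [24]. Let $\varphi_{J'}$ be $\varphi$ with a complex coupling $J'$. Since $|\varphi'|\le T$ on the real line, for small $\delta\le\varepsilon$ we have

$$
|\operatorname{Im}\varphi_{J'}(w)|\le(T+C\varepsilon)\varepsilon+C\delta
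\qquad\text{if }|\operatorname{Im}w|\le\varepsilon,\ |J'-J|\le\delta,
$$

uniformly in $\operatorname{Re}w$. Choose $\varepsilon<1/2$, and then $\delta$, so that $d$ times this bound, plus $(k+1)\delta$, is at most $\varepsilon$.

Allow fields with $|\operatorname{Im}h_i|\le(k+1-\deg i)\delta$. We prove by induction on the number of nodes that $Z\ne0$ and that $Z(\sigma_i=1)/Z(\sigma_i=-1)=e^{2H_i}$, where $|\operatorname{Im}H_i|\le2\varepsilon$ in general and $|\operatorname{Im}H_i|\le\varepsilon$ if $\deg i\le d$.

Fixing $\sigma_i=\pm1$ deletes $i$ and shifts the fields of its neighbors by $\pm J'$. These fields satisfy the hypothesis on $G-i$, so both restricted partition functions are nonzero. Changing the shifts from $-J'$ to $J'$ one at a time gives

$$
H_i=h_i+\sum_{j\sim i}\varphi_{J'}(H_j'),
$$

where each $H_j'$ belongs to a node of degree at most $d$ in an admissible model on $G-i$. The bounds on $\operatorname{Im}H_i$ follow from the choice of $\varepsilon$ and $\delta$. They imply $1+e^{2H_i}\ne0$, so $Z\ne0$. ∎
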